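# Topological Entropy of Deep Neural Networks: A Coding Theorem for Depth and a Sharp Capacity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep neural network (DNN) is a discrete-time dynamical system, and so it has a topological entropy $h$. This paper shows what $h$ measures, for analytic layers of any fixed width $d$. First, $D$ layers can be reproduced, with error $2^{-D}$, by about $hD/\log w$ hyperbolic tangent layers of width $w$, however large the Lyapunov exponent is. This depth is asymptotically optimal for all hyperbolic tangent DNNs of width two and for injective planar maps. In general it is optimal up to a factor $d$, which cannot be improved. Second, with $P$ parameters per layer, the Vapnik-Chervonenkis (VC) dimension at any fixed margin is at most $(h/2+o(1))PD^2$, and the constant $1/2$ is sharp. Both results rest on one fact: once the path of an input is known coarsely, the output is a polynomial of small degree, up to an exponentially small error.

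## I. Introduction

Why depth helps a neural network, and what it costs in generalization, are basic questions in the theory of deep learning. They have been approached by counting linear regions [2], following the curvature of random networks [3], and counting oscillations [4]. Li [1] proposed to treat the layers as time steps and to answer both questions with topological entropy. That work bounds the number of layers from below by an entropy ratio. It also bounds the VC-dimension by an *ensemble* entropy, whose evaluation is left open.

The later results on depth concern iterates of maps of an interval. Lower bounds on network size have been derived from the logistic map [5], from periodic orbits [6], [7], from itineraries [8], and from topological entropy by Bu, Zhang and Luo [9], who also ask how entropy is related to the VC-dimension. These results do not apply to the dynamics of a DNN of width two or more. They also leave open whether entropy is the *only* obstruction to removing layers.

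For sigmoidal networks of fixed width, the VC-dimension is $O(D^4)$ [10], and quadratic growth in the number of weights can occur [11]. Nearly tight bounds are known for piecewise linear networks [12]. With bounded weights and a margin, covering the parameter space gives $O(PD^2\log\Lambda)$, where $\Lambda\ge2$ is a Lipschitz constant of one layer; see, e.g., [13]. This bound charges for all stretching, including stretching that creates no new paths.

In this paper we prove that, in every dimension, only the creation of new paths has to be paid for.

- A layer of $w$ neurons can absorb $\log w$ bits of topological entropy (Theorem 2). In the plane it cannot absorb more from injective dynamics, and in dimension $d$ it cannot absorb more than $d\log w$ bits (Theorem 3). In particular, a DNN collapses to two hidden layers of subexponential width if and only if $h=0$.
- The ensemble entropy of [1] is controlled by the ordinary entropy. This gives the bound $(h/2+o(1))PD^2$ on the VC-dimension (Theorem 4), with a sharp constant (Theorem 5).

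The first statement is an analogue of the data rate theorems of networked control [14], with a layer in the role of a channel. The main difficulty is precision. A chaotic DNN amplifies errors exponentially, so a simulation must carry order $D$ accurate digits, whereas entropy only counts paths at a fixed resolution. Lemma 1 bridges the two scales. It plays the role of the reparametrization lemmas of Yomdin theory [15]–[18], but it produces an explicit polynomial, which a network can evaluate.

Section II fixes the model. Section III relates entropy to the degree of rational approximations. Section IV states the results on classification and generalization, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. System Model

In this section we describe the DNN and the networks that simulate it. Throughout, $|\cdot|$ is the maximum norm, logarithms have base 2, and $Q=[-1,1]^d$.

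### A. Structure of DNN

A word $\theta=(\theta_1,\dots,\theta_n)$ of layer parameters and an input $x$ determine the *path*
$$x_0=x,\qquad x_t=T(x_{t-1},\theta_t),$$
and the output $F_\theta(x)=x_n$.

**Assumption 1.** The state space $X\subset Q$ is compact and convex with nonempty interior, and $\Theta\subset\mathbb R^P$ is a compact box. The map $T$ is real analytic near $Q\times\Theta$, and $T(X\times\Theta)\subset X$. A set of *admissible* words over $\Theta$ is given. It contains words of every length and is closed under taking contiguous subwords.

The main example is the *tanh DNN*, where $X=Q$ and $T(x,\theta)=\tanh(\mathbf Wx+\mathbf b)$. Admissibility can express a norm constraint, a sparsity pattern, or the iteration of a single map.

By analyticity, there are $\rho\in(0,1]$ and $\Lambda\ge2$ such that $T$ is holomorphic and $\Lambda$-Lipschitz on the closed complex $\rho$-neighborhood of $Q\times\Theta$. For $\rho$ small enough, truncating the Chebyshev series gives real polynomial maps of degree $O(\log(1/\delta))$ within $\delta$ of $T$ on that neighborhood.

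### B. Simulating Networks

An *$(L,w,\eta)$-network* is a feedforward network with at most $L$ hidden layers, each of at most $w$ tanh neurons, followed by an affine output. Its weights and biases are at most $2^{w^\eta}$ in absolute value.

We denote by $L(D,w,\epsilon,\eta)$ the least $L$ such that every admissible $F_\theta$ of depth $D$ is within $\epsilon$ of an $(L,w,\eta)$-network, uniformly on $X$.

## III. Topological Entropy and Degree Growth

We first define the growth rates that will be used, and then compare them.

### A. Definitions

*1) Topological Entropy:* Two paths are *$\epsilon$-distinct* if they are more than $\epsilon$ apart at some time. Let $N(n,\epsilon)$ be the largest number of inputs with pairwise $\epsilon$-distinct paths under one admissible word of length $n$.

**Definition 1.** The topological entropy is
$$h=\sup_{\epsilon>0}\limsup_{n\to\infty}\frac1n\log N(n,\epsilon).$$
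We define $h_1$ in the same way, with the inputs required to lie on a common line segment.

For a single map, $h$ is the classical topological entropy. We always have $h_1\le h\le d\log\Lambda$.

*2) Ensemble Paths:* Following [1], take $\mathbf z=(x^1,\dots,x^M)\in X^M$ and drive all $M$ inputs by the same word. Let $r_e(D,\epsilon,\mathbf z)$ be the largest number of admissible words of length $D$ that give pairwise $\epsilon$-distinct paths of $\mathbf z$. The ensemble entropy is $D^{-1}\log r_e$.

*3) Lyapunov and Degree Exponents:* The uniform Lyapunov exponent is
$$\lambda=\limsup_{n\to\infty} \frac1n\log\sup_\theta\max\{1,\operatorname{Lip}(F_\theta|_X)\},$$
where $\theta$ runs over admissible words of length $n$.

A rational map has degree at most $K$ if its coordinates can be written over a common denominator with all degrees at most $K$.

**Definition 2.** Let $\Delta(n,\epsilon)$ be the least $K\ge1$ such that every admissible $F_\theta$ of depth $n$ is within $\epsilon$, on $X$, of a rational map of degree at most $K$ whose denominator has no zero in $X$. The degree exponent is
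$$\kappa=\sup_{\epsilon>0}\limsup_{n\to\infty}\frac1n\log\Delta(n,\epsilon).$$

### B. Decoding from a Coarse Path

The *size* of a polynomial is the larger of its degree and the logarithm of the sum of the absolute values of its coefficients. The following lemma is proved in Appendix A.

**Lemma 1.** For every $\eta>0$ there are $\epsilon_0\in(0,\rho)$ and $C$ with the following property. For all integers $m\ge n\ge1$ there is a real polynomial map $\Psi_n(z,y,\theta)$, where $y=(y_0,\dots,y_{n-1})$, of total degree at most $Cm^32^{\eta n}$. If $x\in X$, $\theta\in\Theta^n$, and $|x_t-y_t|\le\epsilon_0$ for $0\le t<n$, then
$$|\Psi_n(z,y,\theta)-F_\theta(z)|\le2^{-m}\quad\text{for all }z\in\mathbb C^d\text{ with }|z-x|\le\epsilon_0\Lambda^{-n}.$$
For such $y$ and $\theta$, the coordinates of $\Psi_n(\cdot,y,\theta)$ have size at most $Cm^32^{\eta n}$.

**Remark 1.** The resolution $\epsilon_0$ of the side information $y$ depends on neither the depth $n$ nor the precision $m$.

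### C. Relationship

The next theorem is proved in Appendix C.

**Theorem 1.** We have
$$\max\{h_1,\,h/d\}\le\kappa\le\min\{h,\lambda\}.$$
Moreover, $h_1=\kappa=h$ in each of the following cases:

1. $d=1$;
2. $d=2$, $X$ is a polygon, and every layer is injective on $X$;
3. the DNN is a tanh DNN of width two.

**Remark 2.** That curves detect the entropy of a single surface diffeomorphism is due to Newhouse [19]. We give a direct argument that allows the map to change from layer to layer.

## IV. Capabilities of Classification and Generalization

We now turn to the number of layers that a DNN really needs, and then to its VC-dimension.

### A. Classification Capability

*1) Achievability:* The following theorem is the main construction of the paper. Its proof is in Appendix B.

**Theorem 2.** For every $\eta\in(0,1)$ there is $C$ such that, for all $D\ge C$ and $w\ge D^C$,
$$L(D,w,2^{-D},\eta)\le1+\left\lceil\frac{(h+\eta)D}{\log w}\right\rceil .$$

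Thus the shallower network reproduces the decision of the DNN on every input whose margin exceeds $2^{-D}$.

*2) Number of Layers:* The converse is proved in Appendix C.

**Theorem 3.** (a) Let $w=w(D)$ satisfy $\log D=o(\log w)$ and $\log w=o(D)$. Then the depth cost
$$c=\lim_{\epsilon,\eta\to0}\ \limsup_{D\to\infty}\frac{L(D,w,\epsilon,\eta)\log w}{D}$$
satisfies $h/d\le\kappa\le c\le h$. In particular, $c=h$ whenever $h_1=h$, and hence in all three cases of Theorem 1.

(b) Fix $L\ge2$, and let $w_D$ be the least $w$ with $L(D,w,\epsilon,\eta)\le L$. Then
$$\frac{\kappa}{L}\le\lim_{\epsilon,\eta\to0}\ \limsup_{D\to\infty}\frac{\log w_D}{D}\le\frac h{L-1}.$$

**Remark 3.** Part (b) gives a dichotomy in every dimension. If $h=0$, two hidden layers of subexponential width suffice. If $h>0$, every fixed depth requires exponential width for infinitely many $D$, already at a fixed accuracy.

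### B. Generalization Capability

*1) VC-dimension:* As in the upper bound of [1], we require a margin.

**Definition 3.** Inputs $x^1,\dots,x^M$ are *$\gamma$-shattered* if, for every $\sigma\in\{\pm1\}^M$, there are an admissible $\theta$ of length $D$ and a readout $(\mathbf r,b)$, with $\|\mathbf r\|_1\le1$ and $|b|\le1$, such that
$$\sigma_i\,(\mathbf r^TF_\theta(x^i)+b)\ge\gamma\quad\text{for all }i.$$
The largest such $M$ is denoted by $d_\gamma(D)$.

*2) VC-dimension in DNN:* The upper bound is proved in Appendix D.

**Theorem 4.** For every $\epsilon>0$, as $D\to\infty$ and uniformly in $M$ and $\mathbf z\in X^M$,
$$\log r_e(D,\epsilon,\mathbf z)\le\left(\frac\kappa2+o(1)\right)PD^2+PD\log M .$$
Consequently, for every $\gamma>0$,
$$\limsup_{D\to\infty}\frac{d_\gamma(D)}{PD^2}\le\frac\kappa2\le\frac{\min\{h,\lambda\}}2 .$$

The matching example is constructed in Appendix E.

**Theorem 5.** For every $P\ge1$ there is a DNN satisfying Assumption 1, with $h=\kappa=1$, such that
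$$\lim_{\gamma\to0}\ \liminf_{D\to\infty}\frac{d_\gamma(D)}{PD^2}=\frac12 .$$

**Remark 4.** To leading order, a parameter in layer $t$ contributes at most $h(D-t)$ bits of capacity. Summing over $t$ gives the factor $1/2$.

## V. Examples

### A. Stretching without Entropy

Consider tanh DNNs whose weight matrices are bounded and lower triangular. If $\mathbf W=g\mathbf I$ with $\mathbf b=0$ is admissible in every layer, then $\lambda\ge\log g$, which can be arbitrarily large. Nevertheless $h=0$.

To see this, suppose that the first $k$ coordinates have zero entropy, and fix $\epsilon$ and $\tau$. Specify their path at a sufficiently fine resolution, which takes subexponentially many choices. In each window of $\tau$ layers, coordinate $k+1$ then stays within $\epsilon/4$ of a path of known monotone scalar maps. By monotonicity, those paths fall into $O(\tau/\epsilon)$ classes of diameter $\epsilon/2$. The first $k+1$ coordinates therefore have entropy at most $\tau^{-1}\log O(\tau/\epsilon)$ at resolution $\epsilon$, and we let $\tau\to\infty$.

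Such networks thus collapse to two hidden layers of subexponential width, and $d_\gamma(D)=o(D^2)$.

### B. Both Ends of Theorem 3(a)

The map $f(x)=1-2x^2$ on $[-1,1]$ has entropy 1, and hence cost 1. Its product with the identity on $d-1$ further coordinates has $h_1=h=1$, so $c=h$.

The product of $d$ copies of $f$ has $h=d$. It is simulated by $d$ parallel networks of width $\lfloor w/d\rfloor$, so $c=1=h/d$. Hence the interval $[h/d,h]$ cannot be narrowed in terms of $h$ and $d$ alone.

## VI. Conclusions

For analytic DNNs, topological entropy determines the depth needed at a given width, exactly for injective planar dynamics and up to the factor $d$ in general. It also bounds the VC-dimension with a margin, with a sharp constant.

Several questions are not settled here. When $h_1<h$, we have not identified the exact depth cost. The simulating networks have weights as large as $2^{w^\eta}$, and the converse uses the same bound. The example in Theorem 5 is analytic but is not a tanh DNN, so the exact capacity constant of tanh DNNs remains open.

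## Appendix A: Proof of Lemma 1

We pull a coordinate function back through the layers and truncate its Taylor series at each step. The truncation has to be accurate only on a tiny ball, and this keeps the growth of the degree slow.

Put $r=\rho/(3\Lambda)$. Choose $q\ge2$ with
$$1+\frac{2\log(4\Lambda)}{\log q}\le2^\eta,$$
and put $\epsilon_0=r/(3q)$. Let $\delta=2^{-C_1m}$, with $C_1$ so large that $(n+\Lambda^n)\delta\le\min\{\epsilon_0,2^{-m}\}$ whenever $m\ge n\ge1$. Let $\tilde T$ be a real polynomial map of degree $O(m)$ within $\delta$ of $T$, and write $\tilde T_t=\tilde T(\cdot,\theta_t)$.

**Construction.** Starting from $M_n=2$, define backwards
$$E_t=\log(M_t/\delta),\qquad k_{t-1}=\lceil E_t/\log q\rceil,\qquad M_{t-1}=M_t(4\Lambda)^{k_{t-1}} .$$
Since $E_t\ge\log q$, we have $k_{t-1}\le2E_t/\log q$, and so $E_{t-1}\le2^\eta E_t$. All $E_t$ and $k_t$ are therefore $O(m2^{\eta n})$.

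Let $g_n$ be a coordinate function. Let $g_{t-1}$ be the Taylor polynomial of $g_t\circ\tilde T_t$ at $y_{t-1}$, of degree $k_{t-1}$. The corresponding coordinate of $\Psi_n$ is $g_0$.

The coefficients of $g_t(y_t+v)$, as a polynomial in $v$, are polynomials in $(y,\theta)$. Each step raises their degree by at most $k_t\deg\tilde T$, where $k_n=1$. The total degree of $\Psi_n$ is thus $O(n\cdot m\cdot m2^{\eta n})$, as required.

**Bounds.** Assume that $|x_t-y_t|\le\epsilon_0$ for $t<n$, and set $y_n=x_n$. We show by backward induction that $|g_t|\le M_t$ on the complex ball $|z-y_t|\le\rho$. This is clear for $t=n$.

If $|v|\le r$, then
$$|\tilde T_t(y_{t-1}+v)-y_t|\le\delta+\Lambda(r+\epsilon_0)+\epsilon_0\le\rho .$$
By Cauchy's estimate on complex lines, the homogeneous part of degree $k$ of $g_t(\tilde T_t(y_{t-1}+v))$ is at most $M_t(|v|/r)^k$ for every $v$. For $|v|\le\rho$, the parts of degree up to $k_{t-1}$ sum to at most $M_t(1+3\Lambda)^{k_{t-1}}\le M_{t-1}$. This closes the induction.

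For $|v|\le3\epsilon_0=r/q$, the discarded parts sum to at most $M_tq^{-k_{t-1}}\le\delta$. Therefore
$$|g_{t-1}(z)-g_t(\tilde T_t(z))|\le\delta\qquad\text{if }|z-y_{t-1}|\le3\epsilon_0. \tag{1}$$

Now let $|z-x|\le\epsilon_0\Lambda^{-n}$, and put $z_0=z$ and $z_t=\tilde T_t(z_{t-1})$. By induction,
$$|z_t-x_t|\le\Lambda^t(|z-x|+\delta)\le2\epsilon_0,$$
and in the same way $|z_n-F_\theta(z)|\le\Lambda^n\delta$. Summing (1) along $(z_t)$ bounds the total error by $(n+\Lambda^n)\delta\le2^{-m}$.

Finally, $|g_0|\le M_1(1+4/r)^{k_0}$ on the polydisc $|z|\le2$. Cauchy's estimate for the coefficients gives the bound on the size. ∎

## Appendix B: Proof of Theorem 2

One hidden layer will simulate a block of layers, with a small group of neurons for each coarse path in the block. The next layer needs many polynomials of the new state as *affine* functions of these neurons. We therefore store the state as a positive measure, whose moments the layer supplies.

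A finite positive measure $\nu$ on $\mathbb R^d$ *$\delta$-represents* $x$ if it is supported within $\delta$ of $x$ and its mass is within $\delta$ of 1. We write $\langle\nu,p\rangle=\int p\,d\nu$.

Put $\alpha=\eta^2/(2d+6)$, and take $\epsilon_0$ from Lemma 1 with exponent $\alpha$. Choose an integer $\tau\ge(d\log5)/\alpha$, and put $\epsilon=\epsilon_0\Lambda^{-\tau}/6$. Constants below depend only on the DNN and $\eta$.

### A. One Block

**Lemma 2.** Let $\theta$ be an admissible word of length $n$, and let $m\ge n$ be sufficiently large. There is a set $A$, with $|A|\le C2^{(h+2\alpha)n}$, and there are polynomials $u_a,v_a$ and polynomial maps $p_a$, $a\in A$, of size at most $Cm^52^{\alpha n}$, with the following property.

Suppose that $\nu$ $\delta$-represents $x\in X$, where $2^{-m}\le\delta\le\epsilon\Lambda^{-n}/4$. Let $U_a,V_a,Y_a$ be within $2^{-m}$ of $\langle\nu,u_a\rangle,\langle\nu,v_a\rangle,\langle\nu,p_a\rangle$, respectively. Then $U_a\ge-1$ for all $a$, and there is $A_x\subset A$ such that:

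1. $U_a\ge2^{m-2}$ for $a\notin A_x$;
2. the measure with mass $e^{-U_a}V_a$ at $Y_a$, for $a\in A_x$, is positive and $(m2^{C_2n}\delta)$-represents $F_\theta(x)$.

*Proof.* **Partition of unity.** For $z\in[-2,2]^d$, average $k$ independent random vectors with mean $z$ and independent coordinates in $\{\pm2\}$. Round the average to the lattice $\epsilon\mathbb Z^d$, and let $\beta_\xi(z)$ be the probability of obtaining $\xi$.

These are at most $(7/\epsilon)^d$ polynomials. On $[-2,2]^d$ they are nonnegative, sum to 1, and are $dk$-Lipschitz. By Hoeffding's inequality, $\beta_\xi(z)\le e^{-k\epsilon^2/32}$ if $|z-\xi|\ge\epsilon$. Choose $k=O(m)$ so that this is at most $2^{-m}$. The $\beta_\xi$ then have size $O(m)$.

**Itineraries.** Let $\mathcal T=\{0,\tau,2\tau,\dots\}\cap[0,n)$. An itinerary is a sequence $a=(a_t)_{t\in\mathcal T}$ of the above lattice points. Put
$$\operatorname{dist}(x,a)=\max_{t\in\mathcal T}|x_t-a_t|.$$
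Let $A$ consist of the itineraries within $\epsilon$ of some input, and fix such an input for each $a\in A$, with path $y^a$.

Each $a\in A$ is within $2\epsilon$ of a member of a maximal family of $\epsilon$-distinct paths. Hence
$$|A|\le N(n,\epsilon)5^{d|\mathcal T|}\le C2^{(h+2\alpha)n}.$$

Let $p_{a,0}$ be the identity. For $t\ge1$, let $p_{a,t}=\Psi_t(\cdot,y^a,\theta)$, using the first $t$ entries of $y^a$ and $\theta$. Define $p_a=p_{a,n}$ and
$$u_a=\sum_{t\in\mathcal T}\sum_{i=1}^d\left(\frac{(p_{a,t}-a_t)_i}{3\epsilon}\right)^{2m},\qquad v_a=2^{2-m}+\prod_{t\in\mathcal T}\beta_{a_t}\circ p_{a,t}.$$
The size bounds follow from Lemma 1. Since $u_a\ge0$, we have $U_a\ge-2^{-m}$.

Put $\delta_1=2\Lambda^n\delta\le\epsilon/2$. Suppose that $|x_s-a_s|\le5\epsilon$ for all $s\in\mathcal T$ with $s<t$. Then $|x_s-y^a_s|\le6\epsilon\Lambda^\tau=\epsilon_0$ for every $s<t$, and Lemma 1 gives
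$$|p_{a,t}(z)-x_t|\le\delta_1\qquad\text{for }z\in\operatorname{supp}\nu. \tag{2}$$
Let $A_x=\{a\in A:\operatorname{dist}(x,a)\le5\epsilon\}$.

**Far itineraries.** If $a\notin A_x$, apply (2) at the first $t\in\mathcal T$ with $|x_t-a_t|>5\epsilon$. On the support of $\nu$ we obtain $u_a\ge(3/2)^{2m}\ge2^m$. As $\nu$ is positive, the first claim follows.

**Near itineraries.** If $a\in A_x$, then (2) holds for all $t\le n$. Hence $|Y_a-x_n|\le4\delta_1$. Also $v_a\ge2^{2-m}$ on the support of $\nu$, so $V_a>0$. With $b_a=\prod_{t\in\mathcal T}\beta_{a_t}(x_t)$, the Lipschitz bound gives $|V_a-b_a|=O(mn\delta_1)$.

If $\operatorname{dist}(x,a)\le\epsilon$, then $u_a\le nd\,4^{-m}$ on the support, so $|U_a|=O(2^{-m})$. Otherwise $b_a\le2^{-m}$. In both cases
$$|e^{-U_a}V_a-b_a|=O(mn\delta_1).$$

The numbers $b_a$ sum to 1 over all itineraries, of which there are at most $(7/\epsilon)^{dn}$. Every itinerary outside $A_x$ has $\operatorname{dist}(x,a)>\epsilon$, and hence $b_a\le2^{-m}$. The total mass is therefore within $m2^{O(n)}\delta$ of 1. ∎

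### B. One Group of Neurons

The next lemma is a form of the standard realization of monomials by finite differences [20].

**Lemma 3.** For each integer $K\ge2$ there are $2(K+1)^d$ tanh neurons with input $(U,V,Y)\in\mathbb R^{2+d}$ that have the following property. For every polynomial $p$ of size at most $K$, some affine combination of them is within $2^{-K}$ of $e^{-U}Vp(Y)$ on the region $U\ge-1$, $|V|,|Y|\le2^{3K}$. All coefficients are $2^{O(K^3)}$.

*Proof.* Let $\zeta=2^{-CK^2}$ and $\psi(s)=(e^{\zeta s}-1)/\zeta$. Then $|\psi(s)-s|\le\zeta s^2$ for $|s|\le2^{3K}$. For large $C$, the function
$$e^{-U}\psi(V)\,p(\psi(Y_1),\dots,\psi(Y_d))$$
is within $2^{-K-1}$ of the target. It is a linear combination, with coefficients of total magnitude $2^{O(K^3)}$, of the exponentials $e^s$ with
$$s=-U+\zeta(j_0V+j_1Y_1+\dots+j_dY_d),\qquad j_0\in\{0,1\},\quad 0\le j_i\le K.$$
Here $s\le2$, so
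$$\left|e^s-\frac{e^S}2\left(1+\tanh\frac{s-S}2\right)\right|\le e^{4-S}.$$
A sufficiently large $S=O(K^3)$ completes the proof. ∎

### C. Assembly

Let $n=\min\{D,\lceil\log w/(h+\eta)\rceil\}$. For $w\ge D^C$ we have $n\ge\log D$. Split the word into $\ell=\lceil D/n\rceil$ blocks of length at most $n$.

Take $m=C_3D$, with an integer $C_3\ge C_2+6+\log\Lambda$. Let $K=\lceil Cm^52^{\alpha n}\rceil$ bound the sizes in Lemma 2. We construct hidden layers $0,\dots,\ell$ with the following invariant.

*For each input there is a measure $\nu_j$ that $\delta_j$-represents the state after $j$ blocks. For each polynomial $p$ of size at most $K$, a fixed affine function of layer $j$ is within $2^{-m}$ of $\langle\nu_j,p\rangle$.*

Here $\delta_0=2^{-m}$, and a block of length $n'$ multiplies $\delta_j$ by $m2^{C_2n'}$. For large $D$ we have $m\le D^2$ and $\ell\le2D/\log D$, so $m^\ell\le2^{4D}$. Thus every $\delta_j$ is at most $2^{-2D}\Lambda^{-D}$, which is within the range allowed by Lemma 2.

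Layer 0 is one group from Lemma 3, with $(U,V,Y)=(0,1,x)$. The measure $\nu_0$ is the unit mass at $x$.

Given layer $j$, the invariant supplies $U_a,V_a,Y_a$ for the next block as affine functions of that layer. They satisfy $|V_a|,|Y_a|\le2^{3K}$. Layer $j+1$ consists of one group for each $a\in A$, and $\nu_{j+1}$ is the measure from Lemma 2. Summing the combinations of Lemma 3 over $a\in A$ gives $\langle\nu_{j+1},p\rangle$ with error at most
$$|A|\left(2^{-K}+e^{-2^{m-2}}2^{3K^2+4K}\right).$$
This is below $2^{-m}$ for large $D$, because $K\ge m^5$ and $K^2=o(2^m)$. The invariant is preserved.

Taking the coordinates for $p$ in the last layer gives $F_\theta(x)$ within $4\delta_\ell\le2^{-D}$. The number of hidden layers is $1+\ell$, as claimed. Their width is at most
$$2(K+1)^d|A|\le CD^{5d}2^{(h+(d+2)\alpha)n}\le C'D^{5d}w^{(h+\eta/2)/(h+\eta)} .$$
The logarithm of every weight magnitude is at most $O(K^3)=O(D^{15}w^{\eta/2})$. These two bounds are at most $w$ and $w^\eta$, respectively, once $w$ exceeds a large power of $D$. ∎

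## Appendix C: Proofs of Theorems 1 and 3

We need two lemmas. The first is a version of Warren's bound [23] with a separate degree for each variable.

**Lemma 4.** Let $R_1,\dots,R_s$ be rational functions of $k$ real variables, with numerators and denominators of degree at most $K_i\ge1$ in variable $i$. Let $Z$ be a finite set on which no denominator vanishes and $|R_j|\le2$. Let $0<\epsilon\le1$, and suppose that any two points of $Z$ differ by more than $\epsilon$ in some $R_j$. Then
$$|Z|\le(16ks/\epsilon)^k\prod_iK_i .$$

*Proof.* Write $R_j=f_j/g_j$. Choose a grid of levels $\xi$ in $[-2,2]$, with spacing $\epsilon$, that avoids the values of all $R_j$ on $Z$. Take a cube $(-b,b)^k\supset Z$, and put
$$G(z)=\prod_i(b^2-z_i^2)\prod_jg_j^2\prod_{j,\xi}(f_j-\xi g_j)^2 .$$
The points of $Z$ lie in distinct components of $\{G>0\}$ within the cube, and $G$ vanishes on the boundaries of these components.

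By Sard's theorem, adding a small generic linear function to $G$ produces a nondegenerate interior maximum in each of them. The critical point equations have degree at most $e_i=16sK_i/\epsilon$ in variable $i$. Bézout's theorem on $(\mathbb P^1)^k$ [25] bounds the number of their nondegenerate solutions by $k!\prod_ie_i$. ∎

The second lemma follows the rational approximation method used for ReLU networks in [22].

**Lemma 5.** Let $L\ge1$ and $w\ge\max\{d,2\}$. Every $(L,w,\eta)$-network is within $\epsilon$, on $Q$, of a rational map of degree at most $(CL^4w^{1+4\eta})^L$ whose denominator has no zero in $Q$. Here $C=C(\epsilon,\eta)$.

*Proof.* Put $B=2^{w^\eta}$, $R=B(2w+1)$, and $\delta=\epsilon/(L(Bw)^L)$. Then $S=\log(R/\delta)=O(Lw^\eta)$. Let $b=\ln(8/\delta)$, and write the clipping of $s$ to $[-b,b]$ as $(|s+b|-|s-b|)/2$. Clipping changes $\tanh s$ by at most $\delta/4$.

Newman's theorem [21] approximates $|s|$ on $[-1,1]$ within $3e^{-\sqrt k}$ by a rational function of degree $O(k)$. So the clipping is approximated within $\delta/4$ on $[-R,R]$ in degree $O(S^2)$.

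Since $\tanh$ is bounded on the strip $|\operatorname{Im}s|\le1$, its Chebyshev series on $[-b-1,b+1]$ achieves error $\delta/4$ in degree $O(S^2)$. Composing the two approximations gives a rational function of degree $O(S^4)$ within $\delta$ of $\tanh$ on $[-R,R]$.

Substitute it in every neuron. The preactivations remain in $[-R,R]$, and the output changes by at most $L(Bw)^L\delta=\epsilon$. Over a common denominator, each layer multiplies the degree by $O(wS^4)$. ∎

### A. The Inequalities

Take inputs with pairwise $\epsilon$-distinct paths under a word of length $n$, and approximate the output of every prefix within $\epsilon/4$. Lemma 4, with $k=d$, gives
$$N(n,\epsilon)\le\Big(\frac{Cn}\epsilon\max_{t\le n}\Delta(t,\epsilon/4)\Big)^d.$$
Hence $h\le d\kappa$. The same argument on a segment, with $k=1$, gives $h_1\le\kappa$.

Extend $F_\theta$ from $X$ to $Q$ with the same Lipschitz constant. Jackson's theorem approximates the extension within $\epsilon$ in degree $O(1+\operatorname{Lip}(F_\theta|_X)/\epsilon)$. Hence $\kappa\le\lambda$.

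In Theorem 3(a), the bound $c\le h$ follows from Theorem 2, which also shows that $L=L(D,w,\epsilon,\eta)=O(D)$. Then $\log L=o(\log w)$, and Lemma 5 gives
$$\log\Delta(D,2\epsilon)\le(1+4\eta+o(1))\max\{L,1\}\log w .$$
Thus $\kappa\le c$, and in particular $\kappa\le h$.

For Theorem 3(b), apply Lemma 5 with $L$ fixed, and apply Theorem 2 with $w=\lceil2^{(h+\eta)D/(L-1)}\rceil$.

### B. The Planar Case

It remains to prove $h\le h_1$ in cases 2 and 3 of Theorem 1.

**Step 1: lengths.** Fix $\eta>0$, an admissible word of length $t$, and a segment $I\subset X$. The segment is covered by $C2^{(h_1+\eta)t}$ sets $E_y$, each consisting of the inputs whose paths are within $\epsilon_0$ of a fixed path $y$.

Use Lemma 1 with $m=O(t)$ large enough that $2^{-m}\le\epsilon_0\Lambda^{-t}$. By Cauchy's estimate, the derivatives of $F_\theta$ and $\Psi_t(\cdot,y,\theta)$ along $I$ differ by at most 1 on $E_y$.

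On $E_y$, each coordinate of $\Psi_t$ takes values in $[-2,2]$. Unless it is constant on $I$, it takes each value at most $\deg\Psi_t$ times. Its absolute derivative therefore has integral at most $4\deg\Psi_t$ over $E_y$. Summing over $y$, we obtain
$$\operatorname{length}F_\theta(I)\le C2^{(h_1+3\eta)t}. \tag{3}$$

**Step 2: regions.** Fix a word of $n$ injective layers, and let $F_{s,t}$ map the state at time $s$ to the state at time $t$. Let $H\ge1$ bound the lengths of $F_{s,t}(I)$ for all $s\le t\le n$ and all segments $I\subset X$.

We choose square grids $G_0,\dots,G_n$ of spacing $\epsilon$ one after another, keeping only the lines that meet $Q$. The set
$$\Gamma_t=F_{0,t}(\partial X)\cup\bigcup_{s<t}F_{s,t}(G_s\cap X)$$
is a union of curves of total length $O(nH/\epsilon)$. By averaging over translations, we can choose $G_t$ to meet it in $O(nH/\epsilon^2)$ points.

Let $O_t$ be the set of interior points of $X$ whose paths avoid $G_s$ at each time $s\le t$, and let $O_{-1}=\operatorname{int}X$. By invariance of domain, $F_{0,t}$ maps $O_{t-1}$ homeomorphically onto an open set with boundary in $\Gamma_t$.

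Remove the lines of $G_t$ from this open set one at a time. In total this removes $O(nH/\epsilon^2)$ open segments, each with endpoints on the current boundary. Removing one segment increases the number of components by at most one. Therefore $O_n$ has $O(n^2H/\epsilon^2)$ components.

Points in the same component visit the same grid squares, so their paths are not $\epsilon$-distinct. Moreover $O_n$ is dense in $X$, and $\epsilon$-distinctness is an open condition. The number of pairwise $\epsilon$-distinct paths is thus $O(n^2H/\epsilon^2)$. With (3), this gives $h\le h_1+3\eta$, which proves case 2.

A tanh layer is injective if its matrix is invertible. For a given word, a sufficiently small perturbation makes all the matrices invertible, preserves a given family of $\epsilon$-distinct paths, and increases $H$ by at most 1. Step 2 applies to the perturbed layers, which proves case 3. ∎

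## Appendix D: Proof of Theorem 4

We approximate the ensemble path by rational functions of the parameters, and then count in the manner of [24].

Fix $\eta>0$, assume $\epsilon\le1$, and take $\epsilon_0$ from Lemma 1. Split the layers into $J=\lceil D/B\rceil$ blocks of length at most $B=\lceil\sqrt D\rceil$. Partition $\Theta^D$ into cells of diameter at most $\epsilon_0\Lambda^{-B}/2$. There are $2^{O(BD)}=2^{o(D^2)}$ cells, so it suffices to count within one cell containing an admissible word $\theta^*$.

**One block.** Let $x\in X$ be the state at the start of a block. By Definition 2, its path through the block under $\theta^*$ is approximated within $\epsilon_0/2$ by rational maps $y_t(x)$ of degree at most $C2^{(\kappa+\eta)B}$. For every $\theta$ in the cell, the same maps approximate the path under $\theta$ within $\epsilon_0$.

Apply Lemma 1 with $m=C_4D$. The rational map
$$R_t(x,\theta)=\Psi_t(x,y(x),\theta)$$
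gives the state $t$ layers into the block within $2^{-m}$. Here only the parameters of those $t$ layers enter.

Since $X$ is convex with nonempty interior, a homothety of ratio $1-O(2^{-m})$ about an interior point makes $R_t$ take values in $X$. The error remains $O(2^{-m})$. For large $D$, the total degree of $R_t$ is at most $K=2^{(\kappa+3\eta)B}$.

**All blocks.** Compose these maps, starting from each of the $M$ inputs. The accumulated error is $O(J\Lambda^D2^{-m})$, which is below $\epsilon/4$ for large $C_4$.

We obtain $MDd$ rational functions of $\theta$ whose denominators do not vanish on the cell. Their degree in a parameter of block $j$ is at most $K^{J-j+1}$. Two words with $\epsilon$-distinct ensemble paths differ by more than $\epsilon/2$ in one of these functions.

By Lemma 4, with $k=PD$, the logarithm of the number of such words in the cell is at most
$$PD\log M+O(D\log D)+PB\,\frac{J(J+1)}2\log K .$$
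The last term is $(\kappa+3\eta+o(1))PD^2/2$. Since $\eta$ is arbitrary, the first claim follows.

**Shattering.** Suppose that $\mathbf z\in X^M$ is $\gamma$-shattered. Divide the readouts into $C_\gamma$ classes, such that two readouts in one class differ by at most $\gamma/2$ on $Q$. Two different labelings whose readouts lie in one class have DNN outputs at least $3\gamma/2$ apart at some input. Hence
$$2^M\le C_\gamma\,r_e(D,\gamma,\mathbf z).$$
For $M=\lceil(\kappa/2+\eta)PD^2\rceil$ and large $D$, this contradicts the first claim. Subsets of shattered sets are shattered, so $d_\gamma(D)<M$. ∎

## Appendix E: Proof of Theorem 5

We use bit extraction, as in [11], [12]. Each input selects one layer, one parameter, and one binary digit.

Let $X$ consist of the triples $(u,v,\zeta)$ with $u\in[-1,1]^P$, $v\in[-1,1]$, and $\zeta$ in the closed unit disc of $\mathbb C=\mathbb R^2$. Let all words over $\Theta=[-1,1]^P$ be admissible, and define
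$$T((u,v,\zeta),\theta)=\left(u,\ \frac{v+\tanh2}{1+v\tanh2},\ \zeta^2e^{4\pi\mathrm i(1-v^2)u^T\theta}\right).$$
Assumption 1 holds.

**Entropy.** Fix $\epsilon$, $\tau$, and a word of length $n$. Each coordinate of $(u_t,v_t,|\zeta_t|)$, where $|\zeta_t|$ is the modulus, is monotone in its own initial value. So these paths fall into $O(n^{P+2})$ classes at any fixed resolution.

At a sufficiently fine resolution, the class determines the rotation in each layer within $\epsilon2^{-\tau}/4$. Record also the argument of $\zeta_t$ to that accuracy at all multiples of $\tau$. These data determine the whole path within $\epsilon$. Hence
$$N(n,\epsilon)\le O(n^{P+2})\,(C2^\tau/\epsilon)^{n/\tau+1},$$
with $C$ absolute. Letting $n\to\infty$ and then $\tau\to\infty$ gives $h\le1$.

**Shattering.** For $1\le k\le D$, $1\le i\le P$, and $0\le j\le D-k$, take the input
$$u=2^{j+k-D}e_i,\qquad v=\tanh(2-2k),\qquad\zeta=1 .$$
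Then $v_{t-1}=\tanh(2t-2k)$, and so $\zeta_D=\exp(2\pi\mathrm i\,2^js_{k,i})$, where
$$s_{k,i}=2\sum_{t=1}^DS_{kt}\theta_{t,i},\qquad S_{kt}=2^{k-t}\operatorname{sech}^2(2t-2k).$$

The matrix $S$ has unit diagonal. Its off-diagonal row sums are at most
$$4\sum_{l\ge1}(2^l+2^{-l})e^{-4l}<\frac12 .$$
Thus $\|S^{-1}\|_\infty\le2$, and all the numbers $s_{k,i}\in[0,1]$ can be prescribed independently.

Fix an integer $r\ge3$. In each $s_{k,i}$, set the binary digits in positions congruent to $-1$ and $0$ modulo $r$ to 0 and 1, respectively. The other digits are free.

Any $r$ consecutive digits now contain both values. Hence $2^{j+1}s_{k,i}$ is at distance at least $2^{-r}$ from the integers. It follows that $\operatorname{Im}\zeta_D$ has magnitude at least $2^{-r}$, and its sign is determined by digit $j+1$ of $s_{k,i}$.

The inputs for which this digit is free are therefore $2^{-r}$-shattered. Their number is $(1-2/r)PD^2/2-O(D)$. Letting $r\to\infty$ and comparing with Theorem 4 gives $1\le\kappa\le h\le1$, together with the stated limit. ∎
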